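\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Termination Proof for Positive Unlabeled Training, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
USMO is a training algorithm for positive unlabeled (PU) learning that optimizes two dual coefficients at a time. The main theorem of Sansone, De Natale and Zhou asserts that it stops after finitely many iterations at a $\tau$-optimal solution. We show that this statement is false as it stands. On a problem with three unlabeled samples the algorithm runs forever, however the working sets are chosen. The failure comes from steps that cross a kink of the objective while gaining almost nothing. Once these steps are stopped at the kink, the asserted conclusion holds for every data set, kernel, starting point and choice of violating pairs. The proof is a short count of residues. It needs no limit points, no subsequences and no case analysis of the feasible region.
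\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{n} positive unlabeled (PU) learning, a binary classifier has to be trained although no sample is known to be negative. With the double Hinge loss, this task becomes a convex quadratic program~\cite{plessis}. Sansone, De Natale and Zhou~\cite{usmo} solve it with USMO, an algorithm that repeatedly picks a pair of samples violating the optimality conditions by more than a tolerance $\tau$ and minimizes the dual objective exactly over that pair. Their main theorem~\cite[Section~5]{usmo} is the following.

\medskip
\noindent\textbf{Claim.} \emph{For every $\tau>0$, USMO stops after finitely many iterations at a $\tau$-optimal solution.}
\medskip

The argument in~\cite{usmo} uses a lemma with fourteen statements, the convergence of the iterates, and a study of the transitions among the interiors, edges and corners of four regions. Our aim is a simpler proof. However, \textbf{the Claim cannot be proved literally, because it is false}. We establish the following instead.
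\begin{itemize}
\item There is a problem on which USMO never stops, for almost every starting point and every selection of working sets. With the selection rule of~\cite{usmo}, it can also converge to a point that is not $\tau$-optimal (Propositions~\ref{pr:three} and~\ref{pr:eight}).
\item The Claim holds, with no added assumption on the data or on the selection rule, if the step is safeguarded (Theorem~\ref{th:main}). The safeguard only alters steps that cross a kink and gain less than an arbitrarily small, fixed $\varepsilon>0$.
\item The unmodified algorithm stops unless it crosses kinks infinitely often (Corollary~\ref{co:original}).
\end{itemize}
The idea of the proof is that a step with a small gain must put a coordinate on a multiple of a fixed number $h$. Modulo $h$, such steps merely exchange or merge coordinates, so they can reach only finitely many points.

Section~\ref{sec:related} places this argument among the known ones. Sections~\ref{sec:pu} and~\ref{sec:algorithm} set up the problem and the algorithm. Section~\ref{sec:theory} contains the counterexamples and the termination proof. Arithmetic is exact throughout, as in the analysis of~\cite{usmo}, and no proof below relies on a cited result.

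\section{Literature Review}\label{sec:related}

Convergence results for sequential minimal optimization (SMO)~\cite{platt} are of two kinds. Those of the first kind require a well-chosen pair, for instance a maximally violating one~\cite{lin,hush,list}. The simple proof of L\'opez and Dorronsoro~\cite{lopez} belongs here. Those of the second kind allow \textbf{any violating pair}, which is what the Claim requires.

\subsection{Comparison with termination proofs for SMO}

Keerthi and Gilbert~\cite{keerthi} obtained finite termination with arbitrary violating pairs for support vector machines (SVMs), and Takahashi and Nishi~\cite{takahashi} completed their proof. The method is to show that the iterates converge and then to examine, near the limit, the pairs selected infinitely often. The analysis in~\cite{usmo} follows the same plan.

The SVM dual is smooth, whereas the reduced PU dual has a kink in every coordinate. Similar kinks occur in support vector regression~\cite{flake}, for which Takahashi, Guo and Nishi~\cite{guo} prove termination when the subproblems are solved in a prescribed way. If each variable is split at its kink, a step that does not cross a kink becomes an ordinary SMO step in twice as many variables. Our corrected statement could therefore also be deduced from the SMO termination theorem, but that would leave the difficulty inside the citation. We give a direct proof, which also covers the standard SVM dual.

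\subsection{Comparison with pairwise Frank--Wolfe}

The closest precedent for our argument is due to Lacoste-Julien and Jaggi~\cite{lacoste}. They divide the iterations of the pairwise Frank--Wolfe method into good steps, drop steps and swap steps, and they bound the number of consecutive swap steps by noting that these only permute the weights. \textbf{This way of counting is theirs.} What we add is to apply it to residues modulo $h$. The lower bound, the kink and the upper bound then all behave like the single bound $0$ of a simplex. We are not aware of an earlier proof of SMO termination along these lines, or of an earlier counterexample to the Claim.

\section{PU Learning Formulation}\label{sec:pu}

Let $D_p$ be a set of $p$ positive samples and let $\bm{x}_1,\dots,\bm{x}_n$ be the unlabeled samples. Fix a Mercer kernel $k$, a class prior $\pi\in(0,1)$ and a regularization weight $\lambda>0$. Put $c_1=\pi/(2\lambda p)$, $c_2=1/(2\lambda n)$, $Q_{uw}=k(\bm{x}_u,\bm{x}_w)$ and $b_u=c_1\sum_{\bm{x}\in D_p}k(\bm{x},\bm{x}_u)$. The matrix $\bm{Q}$ is positive semidefinite and may be singular. The problem addressed by USMO~\cite[Eq.~(6)]{usmo} is
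\begin{align}\label{eq:dual}
\min_{\bm{\sigma},\bm{\delta}}\;&F(\bm{\sigma},\bm{\delta})=\tfrac12\bm{\sigma}^T\bm{Q}\bm{\sigma}-\bm{b}^T\bm{\sigma}-\tfrac12\bm{1}^T\bm{\delta}\\
\text{s.t.}\;\;&\bm{1}^T\bm{\sigma}=c_1p,\quad \tfrac{\delta_u}{2}\le\sigma_u\le c_2-\tfrac{\delta_u}{2},\quad 0\le\delta_u\le c_2.\nonumber
\end{align}
The classifier with bias $\beta$ takes the value $f_u=b_u-(\bm{Q}\bm{\sigma})_u+\beta$ at $\bm{x}_u$.

We center the variables by setting
\[
h=c_2/2,\qquad z_u=\sigma_u-h.
\]
The inequality constraints become $0\le\delta_u\le2(h-|z_u|)$. Since $F$ decreases in $\delta_u$, the best choice is $\delta_u=2(h-|z_u|)$. The initialization in~\cite{usmo} makes this choice, and minimization over a pair preserves it. For any other feasible start we reset $\bm{\delta}$ in this way, leaving $\bm{\sigma}$ unchanged. Problem~(\ref{eq:dual}) thus amounts to minimizing the convex function
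\begin{equation}\label{eq:G}
G(\bm{z})=q(\bm{z})+\sum_{u=1}^n|z_u|
\end{equation}
over the compact set
\[
Z=\{\bm{z}\in[-h,h]^n:\bm{1}^T\bm{z}=c_1p-nh\}.
\]
Here $q(\bm{z})=\frac12\bm{\sigma}^T\bm{Q}\bm{\sigma}-\bm{b}^T\bm{\sigma}-nh$, so that $\partial q/\partial z_u=\beta-f_u$.

\section{USMO Algorithm}\label{sec:algorithm}

\subsection{QP Subproblem}

Given a working set $\{i,j\}$, USMO moves to a minimizer of
\[
\phi(t)=G\big(\bm{z}+t(\bm{e}_i-\bm{e}_j)\big)
\]
over all feasible $t$, where $\bm{e}_u$ is the $u$th unit vector~\cite[Algorithm~1 and Section~4.1]{usmo}. We call this an \textbf{exact step}. Ties may be broken arbitrarily.

Let $s^+(a)$ and $s^-(a)$ be the right and left derivatives of $|\cdot|$ at $a$. Both equal the sign of $a$ if $a\ne0$, and $s^\pm(0)=\pm1$. Call an ordered pair $(i,j)$ \emph{admissible} if $i\ne j$, $z_i<h$ and $z_j>-h$. For such a pair, let $T$ be the least $t>0$ at which $z_i+t$ or $z_j-t$ lies in $\{-h,0,h\}$. Every $t\in[0,T]$ is feasible, and on this interval
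\begin{equation}\label{eq:phi}
\phi(t)=\phi(0)-vt+\tfrac12\eta t^2,
\end{equation}
where
\begin{align*}
v&=f_i-f_j-s^+(z_i)+s^-(z_j),\\
\eta&=Q_{ii}+Q_{jj}-2Q_{ij}\ge0.
\end{align*}
Fix $L>0$ such that $\eta\le L$ for all pairs.

Suppose that $v>0$. The unique minimizer of $\phi$ on $[0,T]$ is
\begin{equation}\label{eq:short}
t=\min\{v/\eta,\,T\},\qquad\text{with }v/0=\infty,
\end{equation}
and we call it the \textbf{short step}. By convexity, an exact step has $t>0$. If it has $t\le T$, it is the short step. Otherwise it carries $z_i$ or $z_j$ through $0$, and we call it a \textbf{crossing step}.

\subsection{Optimality Conditions}

In our variables, the three index sets of~\cite[Section~4.2]{usmo} are $D_1=\{u:z_u<0\}$, $D_2=\{u:z_u>0\}$ and $D_3=\{u:|z_u|<h\}$. Up to the order of the two indices, the violating pairs of~\cite[Definition~1]{usmo} are as follows.

\begin{definition}
The pair $(i,j)$ is \textbf{violating} if one of the following holds:
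\begin{align}
&i\in D_1,\quad j\in D_3,\quad f_i-f_j>\tau;\tag{V1}\\
&i\in D_3,\quad j\in D_2,\quad f_i-f_j>\tau;\tag{V2}\\
&i\in D_1,\quad j\in D_2,\quad f_i-f_j+2>\tau.\tag{V3}
\end{align}
A point with no violating pair is \textbf{$\bm{\tau}$-optimal}.
\end{definition}

This is the stopping test~\cite[Eq.~(13)]{usmo}. A second form of $\tau$-optimality~\cite[Eq.~(12)]{usmo} asks for a bias $\beta$ such that
\begin{equation}\label{eq:biasform}
\begin{aligned}
f_u&\le-1+\tau/2&&\text{if }z_u<0,\\
f_u&\ge1-\tau/2&&\text{if }z_u>0,\\
|f_u|&\le1+\tau/2&&\text{if }z_u=0.
\end{aligned}
\end{equation}
The two forms are not quite equivalent. For example, $\bm{z}=\bm{0}$ has no violating pair, whatever the values $f_u$ are. To cover both forms, we allow a larger class of pairs.

\begin{definition}
An admissible pair is \textbf{steep} if $v>\tau$.
\end{definition}

\emph{Every violating pair is steep.} Indeed, it is admissible, and $s^-(z_j)-s^+(z_i)$ is nonnegative in cases (V1) and (V2) and equals $2$ in case (V3).

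The next lemma only describes the quality of the output. It plays no part in termination.

\begin{lemma}\label{le:opt}
If $\bm{z}\in Z$ has no steep pair, then (\ref{eq:biasform}) holds for some $\beta$, and $G(\bm{z})\le\min_ZG+\tau/(4\lambda)$.
\end{lemma}
\begin{IEEEproof}
Whenever $z_i<h$ and $z_j>-h$, we have
\[
s^-(z_j)-f_j\le s^+(z_i)-f_i+\tau.
\]
For $i\neq j$ this is the hypothesis, and for $i=j$ it follows from $s^-\le s^+$. A change of $\beta$ shifts all $f_u$ equally, so we can choose $\beta$ such that
\begin{align*}
s^+(z_u)-f_u&\ge-\tau/2&&\text{if }z_u<h,\\
s^-(z_u)-f_u&\le\tau/2&&\text{if }z_u>-h.
\end{align*}
These inequalities include~(\ref{eq:biasform}). Now let $\bm{z}+\bm{d}\in Z$, so that $\bm{1}^T\bm{d}=0$ and $|d_u|\le2h$. By convexity of $q$ and of $|\cdot|$,
\begin{align*}
G(\bm{z}+\bm{d})-G(\bm{z})&\ge\sum_{d_u>0}\big(s^+(z_u)-f_u\big)d_u\\
&\quad+\sum_{d_u<0}\big(s^-(z_u)-f_u\big)d_u.
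\end{align*}
The right side is at least $-\tau nh=-\tau/(4\lambda)$.
\end{IEEEproof}

\subsection{Working Set Selection and Safeguard}

The rule in~\cite[Section~4.3]{usmo} selects violating pairs from the \emph{non-bound set} $\{u:0<|z_u|<h\}$ for as long as that set contains one, and then scans all samples. Our termination proof does not depend on the rule.

Algorithm~\ref{alg:usmo} has a parameter $\varepsilon\in(0,\infty]$. Without line~5 it is the original USMO. Line~5 has no effect unless the exact step is a crossing step, and it needs no further kernel evaluation. For $\varepsilon=\infty$ every step is given by~(\ref{eq:short}).

\begin{algorithm}
\caption{USMO with a safeguard}\label{alg:usmo}
\begin{algorithmic}[1]
\STATE Start from any $\bm{z}\in Z$.
\WHILE{there is a violating pair}
\STATE Choose any violating pair $(i,j)$.
\STATE Let $t$ be an exact step.
\STATE If $\phi(0)-\phi(t)<\varepsilon$, replace $t$ by the short step.
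\STATE $\bm{z}\leftarrow\bm{z}+t(\bm{e}_i-\bm{e}_j)$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We first show that the exact step has to be changed, and then that line~5 is enough.

\subsection{Failure of the Exact Step}

Take one positive sample and $n$ unlabeled samples that together form an orthonormal system. Use the linear kernel, $\pi=1/2$, any $\lambda>0$ and any $\tau\in(0,2]$. Then $\bm{Q}=\bm{I}$, $\bm{b}=\bm{0}$ and $c_1p=nh$. Hence the points of $Z$ have coordinate sum zero, and on $Z$
\[
G(\bm{z})=\sum_u\big(\tfrac12z_u^2+|z_u|\big)+\text{const},\qquad f_i-f_j=z_j-z_i.
\]
This problem has two properties.
\begin{itemize}
\item[(A)] \emph{An exact step replaces the two selected coordinates by their mean.} Their sum is fixed, the mean is feasible, and $a\mapsto\frac12a^2+|a|$ is strictly convex.
\item[(B)] \emph{No point of $Z$ other than the unique minimizer $\bm{0}$ is $\tau$-optimal, in either form.} Any other point has $z_i<0<z_j$ for some $i,j$, and so $f_i-f_j>0$. Thus (V3) holds. Also (\ref{eq:biasform}) fails, since it would give $f_i-f_j\le\tau-2\le0$.
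\end{itemize}

\begin{proposition}\label{pr:three}
Let $n=3$ and start from any point of $Z$ with no zero coordinate. Then no finite sequence of exact steps reaches a $\tau$-optimal point. In particular, the Claim is false.
\end{proposition}
\begin{IEEEproof}
The three coordinates sum to zero. By~(A), a step that leaves $z_u$ fixed sets the other two coordinates to $-z_u/2$. So no coordinate ever becomes zero, and (B) applies.
\end{IEEEproof}

For example, with $\lambda=1/12$, that is $h=1$, one run is
\[
\big({-\tfrac14},{-\tfrac14},\tfrac12\big)\to\big({-\tfrac14},\tfrac18,\tfrac18\big)\to\big({-\tfrac1{16}},{-\tfrac1{16}},\tfrac18\big)\to\cdots
\]
From the same start, short steps reach $(-\frac14,0,\frac14)$ and then $\bm{0}$.

This run also locates the gap in~\cite{usmo}. Lemma~4 there asserts that every sufficiently late step ends on the border of one of the four quadrants of the square $[-h,h]^2$ in the $(z_i,z_j)$ plane. Its proof treats the two ends of a step as lying in the same quadrant. In the run above, every step goes from the interior of one quadrant to the interior of another.

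These iterates still tend to the minimizer. The Claim nevertheless remains false if it is read as a statement about limits.

\begin{proposition}\label{pr:eight}
Let $n=8$ and $0<a<h/2$, and start from
\[
\bm{z}=(-h,-a,-a,0,0,0,2a,h),
\]
which has the five-group form used for initialization in~\cite[Section~4.5]{usmo}. With exact steps and the selection rule of~\cite{usmo}, the iterates converge to a point that is not $\tau$-optimal.
\end{proposition}
\begin{IEEEproof}
Suppose that the non-bound coordinates are $w,w,-2w$ in some order, with $0<|w|<h/2$, as they are at the start. The violating pairs among them are exactly those with opposite signs, so the rule selects one of these. By~(A), the step gives the same pattern with $-w/2$ in place of $w$. Hence the rule never leaves these three coordinates, and the iterates tend to $(-h,0,\dots,0,h)$. By~(B), this point is not $\tau$-optimal.
\end{IEEEproof}

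\subsection{Finite Termination}

The whole termination proof consists of formula~(\ref{eq:phi}) and this subsection.

\begin{lemma}\label{le:step}
Let $\gamma=\min\{\varepsilon,\tau^2/(2L)\}$. Lines 4--6 of Algorithm~\ref{alg:usmo}, applied to a steep pair $(i,j)$, strictly decrease $G$. If the decrease is less than $\gamma$, then the new $z_i$ or the new $z_j$ is an integer multiple of $h$.
\end{lemma}
\begin{IEEEproof}
Since $v>0$, the short step strictly decreases $G$, and an exact step does at least as well. A step that gains less than $\gamma$ is the short step, by line~5. If it had $t=v/\eta$, then by~(\ref{eq:phi}) it would gain $v^2/(2\eta)>\tau^2/(2L)\ge\gamma$. Hence $t=T$.
\end{IEEEproof}

\begin{lemma}\label{le:count}
Consider a sequence in $[-h,h]^n$ in which every step changes two coordinates, preserves their sum, and makes one of them an integer multiple of $h$. Then the sequence visits only finitely many points.
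\end{lemma}
\begin{IEEEproof}
Follow the multiset of the $n$ coordinates modulo $h$. A step replaces two residues $r,r'\in\mathbb{R}/h\mathbb{Z}$ by $0$ and $r+r'$. If $r=0$ or $r'=0$, the multiset stays the same. Otherwise its number of zeros increases. So the multiset changes at most $n$ times, and only finitely many residues ever occur. Each residue has at most three representatives in $[-h,h]$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let $\tau>0$ and $\varepsilon\in(0,\infty]$. For every instance of~(\ref{eq:dual}), every starting point and every choice of violating pairs, Algorithm~\ref{alg:usmo} stops after finitely many iterations at a $\tau$-optimal point.

The same is true if ``violating'' is replaced by ``steep'' in lines 2 and~3. In that case the output also satisfies~(\ref{eq:biasform}) for some $\beta$, and its objective value is within $\tau/(4\lambda)$ of the optimum.
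\end{theorem}
\begin{IEEEproof}
In both versions every selected pair is steep. Suppose that a run is infinite. Since $G$ is decreasing and bounded below on $Z$, all steps from some iteration on gain less than $\gamma$. By Lemmas~\ref{le:step} and~\ref{le:count}, the run visits only finitely many points. This is impossible, because $G$ strictly decreases at every step.

When the loop ends, there is no violating pair. In the second version there is no steep pair either, and Lemma~\ref{le:opt} applies.
\end{IEEEproof}

For the algorithm exactly as it is stated in~\cite{usmo}, we obtain that the behavior seen in Proposition~\ref{pr:three} is the only obstruction.

\begin{corollary}\label{co:original}
A run of the original USMO stops at a $\tau$-optimal point if and only if it contains finitely many crossing steps.
\end{corollary}
\begin{IEEEproof}
A run that stops has finitely many steps. Conversely, once no more crossing steps occur, all steps are short. The rest of the run is then a run of Algorithm~\ref{alg:usmo} with $\varepsilon=\infty$, and Theorem~\ref{th:main} applies.
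\end{IEEEproof}

The same proof gives the termination of SMO~\cite{keerthi,takahashi} for the standard SVM dual, with labels $y_u=\pm1$ and constraints $0\le\alpha_u\le C$ and $\sum_uy_u\alpha_u=0$. Take $z_u=y_u\alpha_u$ and $h=C$. An SMO step on a $\tau$-violating pair then has the form~(\ref{eq:phi})--(\ref{eq:short}) with $v>\tau$, where $T$ is the largest feasible step, and all bounds on the variables are multiples of $h$.

\section{Conclusions}

With exact minimization over each pair, USMO need not terminate, and no selection rule can prevent this. If crossing steps of small gain are stopped at the kink, the guarantee asserted in~\cite{usmo} holds in full generality. Its proof reduces to two facts: only finitely many steps have a large gain, and the other steps exchange or merge residues modulo $h$. Our counterexamples concern the theorem in exact arithmetic and make no statement about the experiments reported in~\cite{usmo}.

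\end{document}
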